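# Lower Bounds for the Approximate Synthesis of Optimal Prediction Systems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the speed with which an optimum linear predictor can be approximated. We give lower bounds for two methods, the eigenfunction expansion of the predictor and the gradient iteration for its weighting function, and we construct examples showing that the bounds are sharp. The time series may be stationary or not, and its covariance kernel need only be continuous. The bounds hold on every interval of observation outside an exceptional set, which is described below.

Both methods are treated by Parzen [1] as means of evaluating a reproducing-kernel inner product. The expansion had been applied to prediction by Davis [2], and the iteration is that of Landweber [3]. Parzen shows that each converges in mean square, but gives no rate. He also remarks, without proof, that the condition for a square-integrable weighting function "rarely holds," and that his iteration is likely to be slow. He suggests the study of conjugate gradients.

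Later work supports the first remark in particular cases. Kneip and Liebl [4] observe that the value of a random function at the boundary of the observed interval is generally not an integral against a square-integrable weight. Dette, Pepelyshev, and Zhigljavsky [5] compute predictors containing boundary terms for exponential and Matérn kernels. Schaback [6] and Karvonen, Santin, and Wenzel [7] relate the range of the integral operator of a Sobolev kernel to boundary conditions. The general theory of rates, on the other hand, takes the decay of the relevant Fourier coefficients, or of a truncation error, as a hypothesis. See [8] and [9] for statistical problems, and [10] and [11] for iterative methods. We ask which rates of decay can occur at all when a fixed random variable is predicted from a lengthening record. We know of no earlier restriction on these rates that holds for every continuous kernel.

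Let $\{X(t),\,0\le t\le b\}$ be a real time series with continuous kernel $K(t,u)=E[X(t)X(u)]$, and let $Z$ have finite second moment. For $0<s\le b$, write

$$Z_s=E^*[Z\mid X(t),\,0\le t\le s],\qquad V(s)=E[Z_s^2] \tag{1.1}$$

for the best linear predictor and its mean square. The function $V$ is nondecreasing. We call a set $S$ of endpoints *negligible* if $|V(S)|=0$, where $|\cdot|$ denotes Lebesgue outer measure. A countable union of negligible sets is negligible.

If $V$ is continuous and not constant, the set of all endpoints is not negligible. For an autoregressive scheme with $Z=X(b)$, the negligible sets are exactly the sets of Lebesgue measure zero. If $V$ is constant, as it is for an analytic kernel, our lower bounds say nothing. Some exceptional set is unavoidable, since $Z$ can be chosen so that the expansion terminates at one prescribed endpoint.

In the following summary, $\delta_n$ is a positive nonincreasing sequence, and "error" means mean-square distance from $Z_s$.

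*Eigenfunction expansions:* If $\sum\delta_n<\infty$, the error after $n$ terms is $O(\delta_n)$ only on a negligible set (Theorem 3.1). If $\sum\delta_n=\infty$, there is an infinitely differentiable kernel, with $V(s)=s$, for which the error is $O(\delta_n)$ at every endpoint (Theorem 5.1). In this sense the rate $1/(n\log n)$ is attainable and $1/(n\log^{1+\gamma}n)$, $\gamma>0$, is not, however rapidly the eigenvalues decrease.

*Weighting functions:* The generalized Wiener–Hopf equation has a square-integrable solution only on a negligible set (Corollary 3.1).

*Stationary time series:* The error after $n$ terms is $o(1/n)$ only on a negligible set (Theorem 4.1). The Markov kernel attains the order $1/n$.

*Iterative evaluation:* Suppose also that $\delta_n\to0$ and that $n\delta_n$ is nondecreasing. Then Parzen's iteration can have error $O(\delta_n)$ on a nonnegligible set if and only if $\sum 1/(n^2\delta_n)<\infty$ (Theorem 6.1). Thus $(\log n)^{1+\gamma}/n$ is attainable and $(\log n)/n$ is not. For conjugate gradients, every prescribed rate is attained by some continuous kernel (Theorem 6.2).

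The device of following a resolvent as the interval grows is classical in filtering theory (see Kailath [12]). We combine it with the maximum principle of Ky Fan [13], an eigenvector estimate of the type of Davis and Kahan [14], and the Vitali covering lemma.

## 2. The Predictor as a Function of the Interval of Observation

We write $(U,U')=E[UU']$ and $\|U\|^2=E[U^2]$. Let $\rho(t)=E[ZX(t)]$, and let $\mathcal H_s$ be the Hilbert space spanned by $\{X(t),\,0\le t\le s\}$. For square-integrable $H$, define

$$F_sH=\int_0^sH(t)X(t)\,dt. \tag{2.1}$$

Then $T_s=F_s^*F_s$ is the integral operator with kernel $K$ on $[0,s]$. Let $\lambda_1(s)\ge\lambda_2(s)\ge\cdots$ be its positive eigenvalues, followed by zeros if they are finite in number. Let $\varphi_k$ be corresponding orthonormal eigenfunctions, chosen in any manner when an eigenvalue is multiple.

The random variables $\xi_k=\lambda_k^{-1/2}F_s\varphi_k$, for $\lambda_k>0$, are an orthonormal basis of $\mathcal H_s$. The expansion of the predictor, formula (2.23) of [1], is

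$$Z_s=\sum_kc_k(s)\xi_k,\qquad c_k(s)=\lambda_k^{-1/2}\int_0^s\rho(t)\varphi_k(t)\,dt. \tag{2.2}$$

We set $c_k=0$ if $\lambda_k=0$. The error after $n$ terms is

$$e_n(s)=\sum_{k>n}c_k(s)^2. \tag{2.3}$$

To compare different intervals we use the operators $A_s=F_sF_s^*$, which all act on the same space of random variables. The operator $A_s$ has eigenvectors $\xi_k$ and eigenvalues $\lambda_k(s)$, and

$$(A_sU,U)=\int_0^s(U,X(t))^2\,dt.$$

Hence $A_s\le A_t$ for $s<t$, and each $\lambda_k(s)$ is nondecreasing in $s$. Also $\sum_k\lambda_k(s)\le\tau$, where $\tau=\int_0^bK(t,t)\,dt$.

For $x>0$, let $N_s(x)$ be the number of eigenvalues exceeding $x$, and let $D_s(x)$ be the error that remains when just these are used. Thus

$$N_s(x)\le\tau/x,\qquad D_s(x)=e_{N_s(x)}(s). \tag{2.4}$$

The basic inequality says that if the expansion is accurate at two endpoints, then $V$ cannot increase much between them unless the eigenvalues move.

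**LEMMA 2.1.** (*Comparison of two intervals.*) *Let $s<t$, $\epsilon>0$, and $f(x)=x/(x+\epsilon)$. Put*

$$\lambda_k=\lambda_k(s),\qquad\mu_k=\lambda_k(t),\qquad d_k=f(\mu_k)-f(\lambda_k)\ge0,$$

*and let $n=N_s(3\epsilon)$, $m=N_s(\epsilon/7)$. Suppose that*

$$\sum_{k\le m}d_k+f(\mu_{m+1})\le\tfrac38. \tag{2.5}$$

*Then, for any $w_1\ge\cdots\ge w_n>0$,*

$$\tfrac12\sqrt{V(t)-V(s)}\le\sqrt{D_t(\epsilon)}+\sqrt{D_s(3\epsilon)}+4\Big\{\sum_{k\le n}\frac{c_k(s)^2}{w_k}\Big\}^{1/2}\Big\{\sum_{k\le n}w_kd_k\Big\}^{1/2}. \tag{2.6}$$

**PROOF.** Let $\xi_k$ and $c_k$ refer to the endpoint $s$. Let $\Pi$ be the spectral projection of $A_t$ for the interval $[0,\epsilon]$. The random variable $Y=Z_t-Z_s$ is orthogonal to $\mathcal H_s$, and $\|Y\|^2=V(t)-V(s)$. We may assume $Y\ne0$. We shall bound $\|\Pi Y\|$ from both sides.

Ky Fan's principle, applied to the nonnegative compact operator $f(A_t)$, states that for any orthonormal $U_1,\dots,U_l$,

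$$\sum_{k\le l}(f(A_t)U_k,U_k)\le\sum_{k\le l}f(\mu_k). \tag{2.7}$$

Since inversion reverses the order of positive operators, the operator

$$\Delta=f(A_t)-f(A_s)=\epsilon(A_s+\epsilon)^{-1}-\epsilon(A_t+\epsilon)^{-1}$$

satisfies $0\le\Delta\le I$. In particular, $(f(A_t)\xi_k,\xi_k)\ge f(\lambda_k)$. Applying (2.7) to $\xi_1,\dots,\xi_m,Y/\|Y\|$ and using (2.5), we obtain $(f(A_t)Y,Y)\le\frac38\|Y\|^2$. As $I-\Pi\le2f(A_t)$, it follows that

$$\|\Pi Y\|\ge\tfrac12\|Y\|. \tag{2.8}$$

Next put $\Delta_k=(\Delta\xi_k,\xi_k)$. By (2.7), $\sum_{k\le l}\Delta_k\le\sum_{k\le l}d_k$ for every $l\le n$. Summation by parts gives

$$\sum_{k\le n}w_k\Delta_k\le\sum_{k\le n}w_kd_k. \tag{2.9}$$

For $k\le n$ we have $\Pi\Delta\xi_k=\{f(A_t)-f(\lambda_k)\}\Pi\xi_k$. Here $f(\lambda_k)\ge\frac34$, while $f(A_t)\le\frac12$ on the range of $\Pi$. Therefore

$$\|\Pi\xi_k\|\le4\|\Delta\xi_k\|\le4\sqrt{\Delta_k}. \tag{2.10}$$

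Finally, write

$$\Pi Y=\Pi Z_t-\Pi\sum_{k>n}c_k\xi_k-\sum_{k\le n}c_k\Pi\xi_k.$$

The first two terms have norms at most $\sqrt{D_t(\epsilon)}$ and $\sqrt{D_s(3\epsilon)}$. Estimating the third by (2.10), the Schwarz inequality, and (2.9), and comparing with (2.8), we obtain (2.6).

**LEMMA 2.2.** (*Covering.*) *Let $\Psi$ be nondecreasing on $[p,q]$, let $S\subset[p,q]$ be a set of endpoints, and let $0<h(s)\le\bar h$ on $S$. Suppose that there is a constant $C>0$ such that, for $s<t$ in $S$,*

$$\Psi(t)-\Psi(s)\le h(s)\quad\text{implies}\quad V(t)-V(s)\le Ch(s).$$

*Then $|V(S)|\le5C\{\Psi(q)-\Psi(p)+\bar h\}$.*

**PROOF.** The intervals $[V(s),V(s)+Ch(s)]$, $s\in S$, cover $V(S)$. By Vitali's lemma there is a countable disjoint subfamily whose fivefold enlargements cover $V(S)$. Take finitely many of its members, belonging to $s_1<\cdots<s_r$. Disjointness gives $V(s_{i+1})-V(s_i)>Ch(s_i)$, and hence $\Psi(s_{i+1})-\Psi(s_i)>h(s_i)$. Thus $\sum_ih(s_i)\le\Psi(q)-\Psi(p)+\bar h$, and the lemma follows.

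## 3. General Lower Bound for Eigenfunction Expansions

**THEOREM 3.1.** (*No summable rate is attainable.*) *Let $K$ be continuous, and let $\delta_n$ be positive, nonincreasing, and summable. Then, for all $s$ outside a negligible set,*

$$\limsup_{n\to\infty}\frac{e_n(s)}{\delta_n}=\infty. \tag{3.1}$$

The theorem has the following consequence, which makes Parzen's remark on weighting functions precise.

**COROLLARY 3.1.** *Let $K$ be continuous. If $\theta>0$ and $\sum_k\lambda_k(b)^\theta<\infty$, then outside a negligible set*

$$\sum_{\lambda_k(s)>0}c_k(s)^2\lambda_k(s)^{-\theta}=\infty. \tag{3.2}$$

*In particular, the endpoints $s$ for which the equation*

$$\int_0^sK(t,u)H(u)\,du=\rho(t),\qquad0\le t\le s, \tag{3.3}$$

*has a square-integrable solution form a negligible set.*

Indeed, convergence in (3.2) implies $e_n(s)=O(\lambda_n(b)^\theta+n^{-2})$, and the theorem applies. The value $\theta=1$ is always admissible. A square-integrable solution of (3.3) gives $c_k=\lambda_k^{1/2}\int_0^sH\varphi_k$, so that (3.2) fails for $\theta=1$.

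The difficulty in proving Theorem 3.1 is that the eigenvalues may be very irregularly spaced, in a manner depending on $s$. We therefore average over many values of $\epsilon$. Put

$$\epsilon_j=21^{-j},\qquad g(x)=(1+x)^{-1/2}.$$

**LEMMA 3.1.** *Let $\delta_k$ be nonincreasing, with $\delta_k\to0$ and $\inf_kk^2\delta_k>0$. Suppose that $\mathcal H_p$ is infinite dimensional. Define*

$$S=\{s\in[p,q]:\ e_{k-1}(s)\le\delta_k\text{ for all }k\ge1\},$$

$$\Psi_j(s)=\sum_{k\ge1}\delta_k\{1-g(\lambda_k(s)/\epsilon_j)\}. \tag{3.4}$$

*Then, for an absolute constant $C_0$,*

$$|V(S)|\le C_0\liminf_{J\to\infty}\frac1J\sum_{j=1}^J\{\Psi_j(q)-\Psi_j(p)\}. \tag{3.5}$$

**PROOF.** The series (3.4) converges because $1-g(x)\le x$, and its sum is nondecreasing in $s$.

We first select suitable values of $j$ for each $s\in S$. Let $n_j=N_s(3\epsilon_j)$, and note that $N_s(\epsilon_j/7)=n_{j+1}$. Define the nonnegative quantities

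$$G_j(s)=\sum_{k\le n_j}\frac{c_k^2}{\delta_k}\,g(\lambda_k/\epsilon_j),\qquad L_j(s)=\log\frac{\delta_{n_j+1}}{\delta_{n_{j+1}+1}}.$$

For fixed $k$, the sum of $g(\lambda_k/\epsilon_j)$ over those $j$ for which $\lambda_k>3\epsilon_j$ is at most $3^{-1/2}/(1-21^{-1/2})<1$. Further, summation by parts and the definition of $S$ give

$$\sum_{k\le n}\frac{c_k^2}{\delta_k}\le\frac{e_0}{\delta_1}+\sum_{k=2}^ne_{k-1}\Big(\frac1{\delta_k}-\frac1{\delta_{k-1}}\Big)\le1+\sum_{k=2}^n\Big(1-\frac{\delta_k}{\delta_{k-1}}\Big)\le1+\log\frac{\delta_1}{\delta_n}.$$

The sum of the $L_j$ telescopes. Consequently each of $\sum_{j\le J}G_j(s)$ and $\sum_{j\le J}L_j(s)$ is at most

$$1+\log(\delta_1/\delta_{n_{J+1}+1})\le2J\log21+O(1),$$

uniformly in $s$, by (2.4) and the lower bound on $\delta_k$. For large $J$ this is less than $7J$. Hence every $s\in S$ belongs to at least half of the sets

$$S_j=\{s\in S:\ G_j(s)+L_j(s)\le28\},\qquad j=1,\dots,J. \tag{3.6}$$

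We next estimate $|V(S_j)|$. Let $s<t$ belong to $S_j$, and use the notation of Lemma 2.1 with $\epsilon=\epsilon_j$. Take

$$w_k=\delta_k/g(\lambda_k/\epsilon),\qquad h(s)=\delta_{m+1}/8.$$

The weights are nonincreasing. Since $f(x)=1-g(x/\epsilon)^2$, we have

$$d_k\le2g(\lambda_k/\epsilon)\{g(\lambda_k/\epsilon)-g(\mu_k/\epsilon)\},$$

and therefore

$$\sum_{k\ge1}w_kd_k\le2\{\Psi_j(t)-\Psi_j(s)\}. \tag{3.7}$$

Suppose that $\Psi_j(t)-\Psi_j(s)\le h(s)$. As $w_k\ge\delta_{m+1}$ for $k\le m+1$, (3.7) gives $\sum_{k\le m+1}d_k\le\frac14$. Together with $f(\lambda_{m+1})\le\frac18$, this verifies (2.5).

Since $N_t(\epsilon)\ge n$, both $D_t(\epsilon)$ and $D_s(3\epsilon)$ are at most $\delta_{n+1}$. By (3.6),

$$\delta_{n+1}\le8e^{28}h(s),\qquad\sum_{k\le n}c_k^2/w_k=G_j(s)\le28.$$

Thus (2.6) and (3.7) yield $V(t)-V(s)\le C_1h(s)$, with an absolute constant $C_1$. Lemma 2.2 now gives

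$$|V(S_j)|\le5C_1\{\Psi_j(q)-\Psi_j(p)+\bar h_j\},\qquad\bar h_j=\delta_{N_p(\epsilon_j/7)+1}. \tag{3.8}$$

Here $\bar h_j\to0$, because $\mathcal H_p$ is infinite dimensional.

Enclose each $V(S_j)$ in a measurable set of measure $|V(S_j)|$. For large $J$, every point of $V(S)$ lies in at least $J/2$ of the first $J$ of these sets. Hence $|V(S)|\le(2/J)\sum_{j\le J}|V(S_j)|$, and (3.5) follows from (3.8).

**PROOF OF THEOREM 3.1.** The spaces $\mathcal H_s$ are nested, so $V$ takes only countably many values at the endpoints for which $\mathcal H_s$ is finite dimensional. The other endpoints form a countable union of intervals $[p,b]$ with $\mathcal H_p$ infinite dimensional. Fix such an interval.

If $e_n(s)=O(\delta_n)$, then for some positive integer $C$ and all $k\ge1$,

$$e_{k-1}(s)\le\delta_k'=C(\delta_{k-1}+k^{-2}),$$

where $\delta_0=\delta_1$. Apply Lemma 3.1 to $\delta_k'$. This sequence is summable and every $\lambda_k(p)$ is positive, so dominated convergence gives

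$$\Psi_j(b)-\Psi_j(p)\le\sum_k\delta_k'\,g(\lambda_k(p)/\epsilon_j)\to0.$$

The endpoints corresponding to each $C$ therefore form a negligible set. The proof is complete.

**REMARK.** The argument uses only that $A_s$ is a nondecreasing family of nonnegative operators of finite trace, with $\mathcal H_s$ the closure of the range of $A_s$. It therefore applies also to multiple time series, and to random fields with continuous kernels observed on an increasing family of subregions of a compact region.

## 4. Stationary Time Series

For a stationary series the eigenvalues cannot grow freely with the interval, and the bound can be strengthened.

**THEOREM 4.1.** (*Lower bound in the stationary case.*) *There is an absolute constant $C$ with the following property. If $K(t,u)$ is a continuous function of $t-u$, then for $0<a\le b/2$ and $\eta>0$ the set*

$$S=\{s\in[a,2a]:\ \limsup_{n\to\infty}ne_n(s)<\eta\}$$

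*satisfies $|V(S)|\le C\eta$. In particular, $e_n(s)=o(1/n)$ only on a negligible set.*

**PROOF.** We have $A_{2a}=A_a+A'$, where by stationarity $A'$ has the same eigenvalues as $A_a$. The minimax characterization of eigenvalues gives

$$\lambda_{2k}(2a)\le\lambda_{2k-1}(2a)\le2\lambda_k(a). \tag{4.1}$$

If $\mathcal H_a$ is finite dimensional, then so is $\mathcal H_{2a}$, and $V(S)$ is finite. Suppose then that $\mathcal H_a$ is infinite dimensional.

Take $\delta_k=\max(\eta,\|Z\|^2)$ for $k\le r$, and $\delta_k=\eta/k$ for $k>r$. The sets defined in Lemma 3.1, with $[p,q]=[a,2a]$, increase with $r$, and their union contains $S$. Lebesgue outer measure is continuous along increasing unions, so it suffices to bound the right side of (3.5) independently of $r$.

Let $\Theta_j$ be the sum (3.4) with $1/k$ in place of $\delta_k$. For fixed $k$, both $g(\lambda_k(a)/\epsilon_j)$ and $g(\lambda_k(2a)/\epsilon_j)$ tend to zero. Hence, as $j\to\infty$,

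$$\Psi_j(2a)-\Psi_j(a)=\eta\{\Theta_j(2a)-\Theta_j(a)\}+o(1).$$

By (4.1) and the identity $\sum_k\{1/(2k-1)-1/(2k)\}=\log2$,

$$\Theta_j(2a)\le\sum_k\Big(\frac1{2k-1}+\frac1{2k}\Big)\{1-g(2\lambda_k(a)/\epsilon_j)\}\le\log2+\Theta_{j+1}(a).$$

Since $\lambda_k(a)\le\tau/k$, we also have

$$\Theta_{J+1}(a)\le\sum_k\frac1k\min\Big(1,\frac{21^{J+1}\tau}k\Big)=J\log21+O(1).$$

It follows that $\sum_{j\le J}\{\Theta_j(2a)-\Theta_j(a)\}\le J\log42+O(1)$. The first assertion thus holds with $C=C_0\log42$. The second follows on letting $\eta\to0$ and taking $a=b/2,b/4,\dots$.

*Example 4A. (Autoregressive schemes.)* Let $X$ be a stationary autoregressive scheme of order $m$, in the sense of [1], with one-sided Green's function $G$. Let $Z=X(b)$. The variables $X(s),\dots,X^{(m-1)}(s)$ belong to $\mathcal H_s$, so that

$$V(s)=E[Z^2]-\int_0^{b-s}G(u)^2\,du.$$

The zeros of $G$ are isolated, and so the negligible sets are those of Lebesgue measure zero. For almost every $s$, therefore, $\limsup ne_n(s)>0$. Raising the order makes the series as smooth as we please, but does not remove this bound.

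The order $1/n$ is attained by $K(t,u)=e^{-\beta|t-u|}$. Here $Z_s=e^{-\beta(b-s)}X(s)$, whence $c_k^2=V(s)\lambda_k\varphi_k(s)^2$. The classical eigenfunctions are proportional to $\cos\omega_kt+(\beta/\omega_k)\sin\omega_kt$, with $\omega_k\sim k\pi/s$ and $\lambda_k=2\beta/(\beta^2+\omega_k^2)$. By symmetry, $\varphi_k(s)^2=\varphi_k(0)^2\to2/s$. Thus

$$\lim_{n\to\infty}ne_n(s)=2sV'(s)/\pi^2. \tag{4.2}$$

We have not determined the best constant in Theorem 4.1.

## 5. Attainment of Every Nonsummable Rate

**THEOREM 5.1.** (*Converse of Theorem 3.1.*) *Let $\delta_n$ be positive and nonincreasing, with $\sum\delta_n=\infty$. There exist a normal time series on $[0,1]$ with infinitely differentiable kernel, and a random variable $Z$, such that*

$$V(s)=s,\qquad e_n(s)\le5\delta_n\qquad\text{for all }0<s\le1,\ n\ge2. \tag{5.1}$$

**PROOF.** We may assume that $\delta_n\to0$, since $\min(\delta_n,1/n)$ is again nonsummable by Cauchy's condensation test.

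We construct a sequence of partitions of $[0,1]$. For the $m$th partition, choose an integer $N\ge m$ that is at least the total number of intervals in the earlier partitions. Put

$$p_0=0,\qquad p_{i+1}=\min(1,\,p_i+\delta_{N+i+3}),$$

stopping when $1$ is reached. This takes finitely many steps because $\sum\delta_n$ diverges. The meshes of the partitions tend to zero.

List all the intervals as $I_1,I_2,\dots$, taking the partitions in order and the intervals of each partition *from right to left*. Let $v_j$ be the left end of $I_j$. Choose successively orthonormal, infinitely differentiable functions $u_j$, with $u_j$ supported in the interior of $I_j$. Then choose positive decreasing numbers $\sigma_j$ such that the derivatives of $\sigma_ju_j$ of orders $0,\dots,j$ are bounded by $2^{-j}$, and

$$\sum_{l>j}\sigma_l^2\le2^{-j}\delta_{j+1}\sigma_j^2. \tag{5.2}$$

Let $B$ be a standard Wiener process, and define

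$$X(t)=\sum_j\sigma_ju_j(t)B(v_j),\qquad Z=B(1). \tag{5.3}$$

The kernel of $X$ is infinitely differentiable. On $[0,s]$, only the terms with $v_j<s$ can be nonzero. Conversely, $F_su_j=\sigma_jB(v_j)$ whenever $I_j\subset[0,s]$. Therefore $\mathcal H_s$ is spanned by $\{B(v),\,v\le s\}$, and $Z_s=B(s)$, $V(s)=s$.

Fix $s$, and let $j_1<j_2<\cdots$ be the indices for which $v_j<s$. If $U$ is a unit vector orthogonal to $B(v_{j_1}),\dots,B(v_{j_n})$, the orthonormality of the $u_l$ gives $(A_sU,U)\le\sum_{l>j_n}\sigma_l^2$. By (5.2) and the minimax principle,

$$\lambda_{n+1}(s)\le2^{-n}\delta_{n+1}\sigma_{j_n}^2.$$

Let $\Pi$ be the projection on the span of $\{\xi_k,\,k>n\}$. Then $\|\Pi F_s\|^2=\lambda_{n+1}(s)$. If $j\le j_n$ and $I_j\subset[0,s]$, it follows that $\|\Pi B(v_j)\|^2\le2^{-n}\delta_{n+1}$, and so

$$e_n(s)=\|\Pi B(s)\|^2\le2(s-v_j)+2^{1-n}\delta_{n+1}. \tag{5.4}$$

Consider the partition to which $I_{j_n}$ belongs, and let $p_i<s\le p_{i+1}$ in that partition. Exactly $i+1$ of its intervals begin to the left of $s$. Hence $n\le N+i+1$.

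If $i\ge1$ and $I_{j_n}\ne[p_i,p_{i+1}]$, we may use $I_j=[p_{i-1},p_i]$ in (5.4), obtaining

$$e_n(s)\le4\delta_{N+i+2}+2^{1-n}\delta_{n+1}\le5\delta_{n+1}. \tag{5.5}$$

If $i=0$, then (5.5) holds because $e_n(s)\le s\le\delta_{N+3}$.

There remains the case in which $i\ge1$ and $I_{j_n}=[p_i,p_{i+1}]$. For $n\ge2$, the interval $I_{j_{n-1}}$ is then the leftmost interval of the preceding partition. One of the first two cases therefore applies to $n-1$, and $e_n(s)\le e_{n-1}(s)\le5\delta_n$. This proves (5.1).

**REMARK.** Suppose in addition that $n\delta_n\to0$, and in the $m$th partition take $N$ so large that $k\delta_k\le2^{-m}$ for $k>N$. Summing the first bound in (5.5), and bounding each remaining term with $n\ge2$ by its predecessor, we find that $\sum_ne_n(s)$ is bounded uniformly in $s$. Thus each endpoint may have a summable rate of its own. It is essential in Theorem 3.1 that the sequence $\delta_n$ be fixed before the endpoint is chosen.

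## 6. Rates of Iterative Evaluation

The iteration (5.10) of [1], applied to the prediction problem on $[0,s]$, is

$$H_{n+1}=H_n-\alpha(T_sH_n-\rho),\qquad\alpha>0,\quad\alpha\lambda_1(s)<2. \tag{6.1}$$

Both $\alpha$ and the square-integrable function $H_0$ may depend on $s$. Since $\rho=F_s^*Z_s$ on $[0,s]$, the error is

$$r_n(s)=\|F_sH_n-Z_s\|^2=\|(I-\alpha A_s)^n(F_sH_0-Z_s)\|^2. \tag{6.2}$$

**THEOREM 6.1.** (*Attainable rates for the gradient iteration.*) *Let $\delta_n$ be positive and nonincreasing, with $\delta_n\to0$ and $n\delta_n$ nondecreasing.*

i. *If $\sum1/(n^2\delta_n)=\infty$, then for every continuous kernel and every $Z$, the endpoints at which $r_n(s)=O(\delta_n)$ form a negligible set.*

ii. *If $\sum1/(n^2\delta_n)<\infty$, there exist a normal time series with continuous kernel on an interval $[0,b]$, and a random variable $Z$, such that $V$ maps $(0,b]$ continuously onto $(0,1]$ and $r_n(s)=O(\delta_n)$ for every $s$.*

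In both parts we may take $H_0=0$. Indeed, there is a $\kappa>0$ such that $|1-\alpha x|\le e^{-\kappa x}$ for $0\le x\le\lambda_1(s)$. Consequently

$$\|(I-\alpha A_s)^nF_sH_0\|^2\le\Big(\sup_{x\ge0}xe^{-2\kappa nx}\Big)\int_0^sH_0^2=O(1/n)=O(\delta_n).$$

**PROOF OF PART i.** For $n>\alpha$ we have $r_n(s)\ge(1-\alpha/n)^{2n}D_s(1/n)$. It therefore suffices to show that

$$S=\{s:\ D_s(1/n)\le C\delta_n\text{ for all }n\ge1\}$$

is negligible for each positive integer $C$ with $C\delta_1\ge\|Z\|^2$.

Fix a positive integer $\nu$, and put $\epsilon=1/(3\nu)$ and $\gamma=2C\delta_\nu$. For $s\in S$,

$$D_s(x)\le\gamma\nu x\qquad\text{for all }x\ge1/\nu. \tag{6.3}$$

For $x\le1$ this follows from $D_s(x)\le C\delta_l\le C\nu\delta_\nu/l$, where $l=\lfloor1/x\rfloor$. For $x>1$ it follows from $D_s(x)\le C\delta_1\le C\nu\delta_\nu$.

Define

$$\psi(x)=\max\{0,\ \sqrt{x/\epsilon}-1/\sqrt7\},\qquad\Phi_\nu(s)=\sum_k\psi(\lambda_k(s)).$$

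Let $s<t$ belong to $S$, with $\Phi_\nu(t)-\Phi_\nu(s)\le\frac14$. We apply Lemma 2.1, in its notation, with $w_k=(\lambda_k/\epsilon)^{3/2}$.

As a function of $y=\sqrt{x/\epsilon}$, $f$ has derivative $2y/(1+y^2)^2\le\min(1,2y^{-3})$. Hence, for $k\le m$,

$$d_k\le\psi(\mu_k)-\psi(\lambda_k),\qquad w_kd_k\le2\{\psi(\mu_k)-\psi(\lambda_k)\}.$$

Moreover, $f(\mu_{m+1})\le\frac18+\psi(\mu_{m+1})$ and $\psi(\lambda_{m+1})=0$. Thus (2.5) holds, and $\sum_{k\le n}w_kd_k\le\frac12$.

Grouping the terms with $2^i<\nu\lambda_k\le2^{i+1}$ and using (6.3), we get

$$\sum_{k\le n}\frac{c_k^2}{w_k}\le\sum_{i\ge0}\gamma\,2^{i+1}(3\cdot2^i)^{-3/2}\le2\gamma.$$

Both $D_t(\epsilon)$ and $D_s(3\epsilon)$ are at most $\gamma$. Hence (2.6) gives $V(t)-V(s)\le144\gamma$. By Lemma 2.2 with $h=\frac14$,

$$|V(S)|\le C'\delta_\nu\{\Phi_\nu(b)+1\}, \tag{6.4}$$

where $C'$ does not depend on $\nu$.

Now $\sum_{\nu>x}\nu^{-3/2}\le3x^{-1/2}$ for $x>0$, so that

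$$\sum_\nu\frac{\Phi_\nu(b)}{\nu^2}\le\sum_k\sqrt{3\lambda_k(b)}\sum_{\nu:\,21\nu\lambda_k(b)>1}\nu^{-3/2}\le24\tau.$$

Dividing (6.4) by $\nu^2\delta_\nu$ and summing, we see that $|V(S)|>0$ would imply $\sum1/(\nu^2\delta_\nu)<\infty$. Part i is proved.

For part ii we use the following construction.

*Example 6A. (Observation of nested increments.)* Let $1=M_0<M_1<M_2<\cdots$ be integers, each dividing the next. Let $\sigma_m>0$, $m\ge1$, satisfy

$$\sum_mM_m\sigma_m^2<\infty. \tag{6.5}$$

Choose $\ell_m>0$ with $\sum M_m\ell_m<\infty$ and $\sigma_m^2/\ell_m\to0$. Put

$$\zeta(v)=v+\sum_{m\ge1}\ell_m\lfloor M_mv\rfloor\quad(0\le v\le1),\qquad b=\zeta(1).$$

Divide each jump interval $(\zeta(v-),\zeta(v)]$ into intervals $I_{m,i}$ of length $\ell_m$, one for each pair with $i/M_m=v$, placing those with larger $m$ farther to the left.

Let $B$ be a standard Wiener process, let $Z=B(1)$, and write

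$$Y_{m,i}=\sqrt{M_m}\,\{B(i/M_m)-B((i-1)/M_m)\},\qquad1\le i\le M_m.$$

If $t_{m,i}$ is the left end of $I_{m,i}$, define

$$X(t)=\sigma_m\sqrt{2/\ell_m}\,\sin\{\pi(t-t_{m,i})/\ell_m\}\,Y_{m,i}\qquad\text{for }t\in I_{m,i},$$

and let $X(t)=0$ elsewhere. The part belonging to each $m$ is continuous in mean square. These parts are carried by disjoint sets, and their maximum variances tend to zero. The kernel is therefore continuous.

The function $v(s)=\inf\{v:\zeta(v)\ge s\}$ maps $(0,b]$ continuously onto $(0,1]$. At time $s$, the interval $I_{m,i}$ has been completed if $i/M_m<v(s)$, and has not been entered if $i/M_m>v(s)$. Hence $Z_s=B(v(s))$ and $V(s)=v(s)$.

Fix $s$. For each $m$, let $Q_m$ project on the span of those $Y_{m,i}$ whose intervals have been completed. Let $Q_m'$ project on the span of those whose intervals have been entered. The order of the intervals within each jump ensures that

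$$Q_m\le Q_m'\le Q_{m+1},$$

and $Q_m'\ne Q_m$ for at most one $m$. For suitable $\chi_m\in[0,1]$,

$$A_s=\sum_m\sigma_m^2\{(1-\chi_m)Q_m+\chi_mQ_m'\}. \tag{6.6}$$

Thus $A_s$ commutes with each $Q_m$, and $A_s\ge\sigma_m^2Q_m$. With $Q_0=0$, we also have

$$\|Z_s-Q_mZ_s\|^2\le1/M_m,\qquad m\ge0. \tag{6.7}$$

**PROOF OF PART ii.** Normalize so that $\delta_1=1$. For $m\ge1$, let $n_m$ be the least $n$ with $\delta_n\le2^{-m}$. Then $n_m\ge2$, and the monotonicity of $n\delta_n$ gives $\delta_{n_m}\ge\frac12\delta_{n_m-1}>2^{-m-1}$.

In Example 6A take $M_m=2^m$ and $\sigma_m^2=1/n_m$. Condition (6.5) holds, since

$$\sum_m\frac{2^m}{n_m}\le\sum_m2^m\sum_{n\ge n_m}\frac1{n^2}\le2\sum_n\frac1{n^2\delta_n}.$$

Decomposing $Z_s$ by the projections $Q_m-Q_{m-1}$, we obtain from (6.6) and (6.7)

$$r_n(s)\le\sum_{m\ge1}2^{1-m}e^{-2\kappa n/n_m}.$$

The terms with $2^{-m}<\delta_n$ have sum at most $4\delta_n$. For the others, $n\ge n_m$, and so $n/n_m\ge\delta_{n_m}/\delta_n\ge x_m/2$, where $x_m=2^{-m}/\delta_n$. Their sum is at most $2\delta_n\sum_mx_me^{-\kappa x_m}$. The $x_m$ form a geometric progression of ratio $\frac12$, so the last series is bounded independently of $n$. Theorem 6.1 is now proved.

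Finally, consider the conjugate gradient method of Hestenes and Stiefel [15], applied to (3.3) with $H_0=0$. Its $n$th iterate minimizes $\|F_sH-Z_s\|^2$ over the span of $\rho,T_s\rho,\dots,T_s^{n-1}\rho$. Its error is therefore

$$r_n^*(s)=\min\|P(A_s)Z_s\|^2, \tag{6.8}$$

the minimum being taken over polynomials $P$ of degree at most $n$ with $P(0)=1$.

**THEOREM 6.2.** (*No general lower bound holds for conjugate gradients.*) *For every positive sequence $\delta_n$, there exist a normal time series with continuous kernel on an interval $[0,b]$, and a random variable $Z$, such that $V$ maps $(0,b]$ continuously onto $(0,1]$ and $r_n^*(s)\le\delta_n$ for all $s$ and all $n\ge2$.*

**PROOF.** In Example 6A choose $M_m\ge1/\delta_{m+1}$ for $m\ge1$, and take any $\sigma_m$ satisfying (6.5). By (6.6), $A_s$ has at most $m+1$ distinct eigenvalues on the range of $Q_m$. They are positive, and none is less than the norm of $A_s$ on the orthogonal complement of that range.

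Let $P(x)$ be the product of the factors $1-x/\lambda$ over these eigenvalues. Then $P(A_s)$ vanishes on the range of $Q_m$ and is a contraction on its complement. By (6.7) and (6.8),

$$r_{m+1}^*(s)\le1/M_m\le\delta_{m+1},$$

which proves the theorem.

## References

1. Parzen, E., "A New Approach to the Synthesis of Optimal Smoothing and Prediction Systems," in *Mathematical Optimization Techniques*, University of California Press, Berkeley, 1963, pp. 75–108.
2. Davis, R. C., "On the Theory of Prediction of Non-stationary Stochastic Processes," *J. Appl. Phys.*, Vol. 23, 1952, pp. 1047–1053.
3. Landweber, L., "An Iteration Formula for Fredholm Integral Equations of the First Kind," *Amer. J. Math.*, Vol. 73, 1951, pp. 615–624.
4. Kneip, A., and D. Liebl, "On the Optimal Reconstruction of Partially Observed Functional Data," *Ann. Statist.*, Vol. 48, 2020; arXiv:1710.10099.
5. Dette, H., A. Pepelyshev, and A. Zhigljavsky, "Prediction in Regression Models with Continuous Observations," arXiv:1908.04106, 2019.
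6. Schaback, R., "Superconvergence of Kernel-Based Interpolation," arXiv:1607.04219, 2016.
7. Karvonen, T., G. Santin, and T. Wenzel, "General Superconvergence for Kernel-Based Approximation," arXiv:2505.11435, 2025.
8. Hall, P., and J. L. Horowitz, "Methodology and Convergence Rates for Functional Linear Regression," *Ann. Statist.*, Vol. 35, 2007, pp. 70–91.
9. Waghmare, K. G., and V. M. Panaretos, "The Completion of Covariance Kernels," arXiv:2107.07350, 2021.
10. Engl, H. W., M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.
11. Velikanov, M., and D. Yarotsky, "Tight Convergence Rate Bounds for Optimization Under Power Law Spectral Conditions," arXiv:2202.00992, 2022.
12. Kailath, T., "A View of Three Decades of Linear Filtering Theory," *IEEE Trans. Inform. Theory*, Vol. 20, 1974, pp. 146–181.
13. Fan, K., "On a Theorem of Weyl Concerning Eigenvalues of Linear Transformations, I," *Proc. Nat. Acad. Sci. U.S.A.*, Vol. 35, 1949, pp. 652–655.
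14. Davis, C., and W. M. Kahan, "The Rotation of Eigenvectors by a Perturbation, III," *SIAM J. Numer. Anal.*, Vol. 7, 1970, pp. 1–46.
15. Hestenes, M. R., and E. Stiefel, "Methods of Conjugate Gradients for Solving Linear Systems," *J. Res. Nat. Bur. Standards*, Vol. 49, 1952, pp. 409–436.
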